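# A Nearly Cubic Lower Bound for Simulating Hard Attention Transformers on Linear BSS-Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear BSS-machine with degree-2 branching can simulate $O(\ell)$ steps of a recursive hard attention transformer with feedforward networks, on an input of length $\ell$, in time $O(\ell^3)$. We prove that the exponent 3 cannot be lowered. For every $\varepsilon>0$ there is such a transformer that halts within $2\ell+1$ steps, while every one-tape linear machine with degree-2 branching needs $\Omega(\ell^{3-\varepsilon})$ steps for the same function, for infinitely many $\ell$. The bound is unconditional, counts operations at unit cost and holds over every subring of the reals. For circuit transformers and machines with multiplication, we prove a bound of $\Omega(\ell^3)$ over one specially constructed ordered ring. Over the reals, that case remains open.

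## 1 Introduction

Transformers that generate intermediate tokens can simulate Turing machines [Pérez et al., 2021, Merrill and Sabharwal, 2024]. When their inputs are numbers, an algebraic comparison is more suitable. Bergsträßer et al. [2024] described one pass of a hard attention transformer by quadratic constraints. Ehrmuth [2026] characterized recursive hard attention transformers by the machines of Blum, Shub, and Smale [1989]. Transformers with arithmetic circuits correspond to general BSS-machines, and transformers with feedforward networks correspond to linear BSS-machines with degree-2 branching.

Less is known about the time such simulations require. Saha et al. [2026] showed that many softmax attention heads essentially cannot be evaluated faster together than separately. Their bounds rely on the Strong Exponential Time Hypothesis or concern arithmetic circuits and a large embedding dimension. The cost of evaluating transformers on machines is also studied in [arXiv:2612.33089]. We consider one fixed transformer of constant dimension that is applied many times.

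**Motivation** The two directions of Ehrmuth's equivalences have very different costs. A transformer follows a machine with linear overhead. A machine follows $t$ transformer steps on an input of length $\ell$ in time $O((t+\ell)^3)$ [Ehrmuth, 2026, Corollary D.1], and the same simulation is used for linear machines (Theorem 3.2 and Corollary 6.2 there). We ask whether the cube is necessary when $t=O(\ell)$.

The two standard methods give quadratic bounds here. Crossing sequences [Hennie, 1965] and algebraic communication complexity [Abelson, 1980, Blanc et al., 2026] force information across each of $\ell$ cuts of the tape, but $\ell$ numbers already describe the whole input. The adversaries of Fredman [1976] and Erickson [1999] force quadratically many comparisons between sums of two inputs. After exponentiating the inputs, these become comparisons of degree 2. We know of no earlier unconditional super-quadratic bound for this simulation.

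**Main Results** We show that the two costs can be multiplied. For every $\varepsilon>0$ we construct a feedforward transformer with integer weights that halts within $2\ell+1$ steps. A linear machine with degree-2 branching that computes its function has to perform $\Omega(\ell^2)$ particular tests, and on its single tape these cost $\Omega(\ell^{1-\varepsilon})$ steps on average (Theorem 4.5). The machine may use arbitrary constants from any subring of $\mathbb R$, and the hard inputs are integers. The transformer depends on $\varepsilon$. It works both when the whole sequence is rewritten and when one vector is appended per step.

Machines with multiplication escape this argument. For them, we construct a totally ordered commutative ring with nilpotent elements over which $\Omega(\ell^3)$ branching steps are necessary (Theorem 5.1). Corollary D.1 of Ehrmuth [2026] is stated for all $\mathbb Z$-ordered rings, and in that generality it is therefore tight.

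**Organization** Section 2 recalls the models. Section 3 defines the hard problem and its transformer. Section 4 gives the lower bound for linear machines, and Section 5 the one for general machines. The proofs are in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\langle\cdot,\cdot\rangle$ for the dot product and $C+D=\{c+d\mid c\in C,d\in D\}$. All rings $R$ are commutative, totally ordered and contain $\mathbb Z$ with its usual order. The models are those of Ehrmuth [2026].

### 2.1 Transformers

**Definition 2.1.** A *transformer* maps a sequence of vectors in $R^d$, called *tokens*, to a sequence that is longer by one. It appends a zero vector, applies an input embedding to each token and adds the position to one coordinate. A fixed number of layers follows. In a layer, each head assigns a score to every ordered pair of tokens, and each token receives the leftmost token with which it has maximal score. An activation function computes the new token from the old one and the received ones.

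In a *feedforward transformer*, the scores are bilinear and the input embedding and activation functions are ReLU networks. In a *circuit transformer*, all these functions may be circuits over $+$, $\times$ and sign.

Feedforward transformers thus compute the class $\mathbf{FT}_R(\mathbf{FF}_R,\mathbf{IPE}_R,\mathbf{FF}_R,\mathbf{DPA}_R,\mathbf{WS}_R(\mathrm{left}))$.

**Definition 2.2.** An input $x_1,\dots,x_\ell$ is written to the coordinate $val$ of $\ell$ otherwise zero tokens. A step of **R**-*recursion* replaces the sequence by the output of the transformer. A step of **S**-*recursion* appends the last output token to the old sequence. The recursion halts when the last token has $hlt\ne0$. The result consists of the coordinates $out$ of the tokens with $trim\neq0$.

### 2.2 BSS-Machines

**Definition 2.3.** A *BSS-machine* over $R$ has finitely many states, one bi-infinite tape with cells in $R$, and a constant $m$. In one step it does one of the following:

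- It moves the head by one cell.
- It applies a polynomial map to the $m$ cells starting at the head.
- It branches on whether a polynomial in these cells is $\ge0$.

Initially the input occupies $\ell$ consecutive cells, and all other cells hold 0 or 1. The machine is *linear* if all its polynomial maps are affine. It has *degree-2 branching* if all its branching polynomials have degree at most 2.

Suppose that some input entries are variables and the others are constants. Along a fixed sequence of branching outcomes, every cell of a linear machine then holds an affine form in the variables. With degree-2 branching, every branching step evaluates a polynomial of degree at most 2 in the variables, which we call a *test*.

### 2.3 Weights

We give each variable a positive integer *weight*. The weight of a monomial is the sum of the weights of its factors. A polynomial is *homogeneous* if all its monomials have the same weight. The *leading part* $\hat P$ of a polynomial $P\neq0$ is the sum of its terms of maximal weight.

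## 3 Checking Inner Products with Feedforward Transformers

The hard problem consists of quadratically many inequalities between inner products. Tables in the input determine which vectors occur together. Fix $h\ge1$ and let $\kappa=8h+6$.

**Definition 3.1.** An *instance of size $n$* is a sequence of length $\ell=\kappa n$, read as $n$ rows. Row $x$ contains vectors $p_{j,x},q_{j,x}\in R^3$ of *type* $j$ for $0\le j\le h$, and table entries $\varphi_j(x),\psi_j(x)\in[n]$ for $j\in[h]$.

For $1\le i\le t\le n$ and $j\in[h]$, let $x$ be the least element of $[t-1]$ with
$$\varphi_j(x)+\psi_j(t-x)=i .$$
Put $g^j_{t,i}=\langle p_{j,x},q_{j,t-x}\rangle$, or $g^j_{t,i}=0$ if there is no such $x$. The pair $(t,i)$ is *complete* if $x$ exists for every $j$. The instance is *violated* if
$$g_{t,i}=\langle p_{0,i},q_{0,t}\rangle+\sum_{j=1}^h g^j_{t,i}>0$$
for some pair $(t,i)$.

The transformer spends its first $\ell$ steps copying the input into tokens that can be addressed by number. Each further step handles one value of $t$. For each $i$, one token finds the indices in $g_{t,i}$ by attention and collects the vectors. A last head evaluates the inner products for all $i$ at once.

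**Theorem 3.2.** *For every $h$ there is a feedforward transformer $T_h$ with integer weights that has the following properties over every $R$, under both **R**- and **S**-recursion. On every input of length $\ell$, it halts within $2\ell+1$ steps and outputs one bit. On an instance, this bit is 1 if and only if the instance is violated.*

## 4 Bounding the Time of Linear BSS-Machines

In this section $R\subseteq\mathbb R$. We fix the tables and treat the coordinates of the vectors as variables. Let $B=2n+1$. The coordinates of each vector get the following weight, where $j\in[h]$.

| Vector | $p_{0,i}$ | $q_{0,t}$ | $p_{j,x}$ | $q_{j,y}$ |
|---|---|---|---|---|
| Weight | $i$ | $Bt$ | $c_j(x)=Bx+\varphi_j(x)$ | $d_j(y)=By+\psi_j(y)$ |

Then $g_{t,i}$ is homogeneous of weight $Bt+i$, and different pairs $(t,i)$ have different weights. The maps $c_j$ and $d_j$ are injective. We call their images $C_j$ and $D_j$.

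### 4.1 Choosing the Tables

We need tables for which a small set of vectors serves only a few pairs. This is an expansion property of sums of random table entries, related to the expansion of simple tabulation hashing [Thorup, 2013]. We need it for sets of size almost $n$.

**Lemma 4.1.** *Let $K\ge5$ be an integer, $\eta=1/K$ and $h=(64K)^K$. For all sufficiently large $n$ there are tables with the following properties.*

1. *At least $10^{-h}n^2/16$ pairs are complete.*
2. *For every set $W$ of at most $n^{1-4\eta}$ integers,*
$$\Big|\bigcap_{j=1}^h\big((C_j\cap W)+(D_j\cap W)\big)\Big|\le n .$$

### 4.2 Masking the Vectors

Next we choose vectors for which all complete inequalities are nearly tight, so that each of them can be broken on its own. This follows the adversary of Erickson [1999]. The new difficulty is that the machine could use vectors of other types as a ruler, and so compare the vectors of type 0 cheaply. We prevent this by adding masks that cancel only in the intended inner products. The masks use dual bases, as in inner product encryption [Okamoto and Takashima, 2009].

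Let $\Omega$ be the set of all assignments
$$p_{j,x}=U_j\,(1,r_{j,x},0)^{\mathsf T},\qquad q_{j,y}=U_j^{-\mathsf T}(\rho_j,0,r'_{j,y})^{\mathsf T}\qquad(0\le j\le h).$$
The parameters are invertible real $3\times3$ matrices $U_j$, real numbers $r_{j,x},r'_{j,y}$ and positive numbers $\rho_1,\dots,\rho_h$. We set $\rho_0=-(\rho_1+\dots+\rho_h)$. On $\Omega$ we have $\langle p_{j,x},q_{j,y}\rangle=\rho_j$, so $g_{t,i}=0$ for every complete pair.

A polynomial *uses type $j$* if one of its monomials is a coordinate of some $p_{j,x}$ times a coordinate of some $q_{j,y}$.

**Lemma 4.2.** *Let $f$ be a homogeneous real polynomial of degree at most 2 that vanishes on $\Omega$ and contains a variable of type 0. Then*
$$f=\lambda\langle p_{0,i},q_{0,t}\rangle+f'$$
*for some $i,t\in[n]$ and $\lambda\ne0$, where $f'$ has no variable of type 0 and uses every type $j\in[h]$.*

We now perturb a point of $\Omega$ and multiply each variable of weight $w$ by $z^w$ for a large integer $z$. The sign of a test is then the sign of its leading part.

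**Lemma 4.3.** *Fix the tables and a finite set $\mathcal P$ of non-zero real polynomials of degree at most 2. There are integer instances $X^0$ and $X^{t,i}$ with these tables, one $X^{t,i}$ for each complete pair, such that:*

1. *$X^0$ is not violated, and every $X^{t,i}$ is violated.*
2. *If $P\in\mathcal P$ has different signs on $X^0$ and $X^{t,i}$, then $\hat P$ has weight $Bt+i$ and uses every type $j\in[h]$.*

### 4.3 Cutting the Tape

A cell can hold a linear combination of all inputs. However, the leading parts of a $b$-dimensional space of affine forms have at most $b$ different weights. We combine this observation with a division of the tape into blocks, as in Paterson [1972], and a division of the computation into batches with few inputs, as in Hong and Kung [1981].

**Lemma 4.4.** *Consider a path of at most $\tau$ steps of a linear machine with degree-2 branching, on an input of length $\ell$ consisting of variables and constants. Let $b\ge5m$. The non-zero tests on the path can be divided into*
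$$O(1+\ell/b+\tau/b^2)$$
*groups, where the constant depends only on $m$. For each group there is a set $W$ of at most $b$ integers that contains the weight of every variable in the leading parts of its tests.*

Take $b=n^{1-4\eta}$. By Lemmas 4.1 and 4.3, one group distinguishes $X^0$ from at most $n$ of the instances $X^{t,i}$. So there must be $\Omega(n)$ groups, which gives the main theorem.

**Theorem 4.5.** *For every $\varepsilon>0$ there is an $h$ such that the following holds over every subring $R$ of $\mathbb R$. Let $M$ be a linear BSS-machine with degree-2 branching that computes the same function as $T_h$. Then for every sufficiently large multiple $\ell$ of $8h+6$, there is an integer input of length $\ell$ on which $M$ takes $\Omega(\ell^{3-\varepsilon})$ steps.*

## 5 Bounding the Time of General BSS-Machines

With multiplication, one round of attention can compare $a_ib_jc_k$ with $a'_ib'_jc'_k$ for a fixed $k$ and all $i,j\le k$. In a ring where all products of four variables vanish, the order can decide each of these comparisons separately. Orders on nilpotent monoids that do not come from additive weights are a known phenomenon [Evans et al., 2001]. Here they force one branching step for every triple.

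**Theorem 5.1.** *There are a totally ordered commutative ring $R\supseteq\mathbb Z$ and a circuit transformer over $R$ with the following properties. Under both recursions, the transformer halts within $2\ell+1$ steps. Every BSS-machine over $R$ that computes its function executes $\Omega(\ell^3)$ branching steps on some input of length $\ell$, for every sufficiently large multiple $\ell$ of 6.*

## 6 Conclusion

The exponent 3 is optimal for the equivalence between feedforward transformers and linear machines over $\mathbb Z$, $\mathbb Q$ and $\mathbb R$. For the equivalence between circuit transformers and general machines, no smaller bound holds over all $\mathbb Z$-ordered rings. Table 1 summarizes the results.

*Table 1: Machine time for simulating $O(\ell)$ recursion steps. The upper bounds are due to Ehrmuth [2026].*

| Ring | Transformer | Machine | Upper bound | Lower bound |
|---|---|---|---|---|
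| any subring of $\mathbb R$ | feedforward, depending on $\varepsilon$ | linear, degree-2 branching | $O(\ell^3)$ | $\Omega(\ell^{3-\varepsilon})$ |
| ring of Theorem 5.1 | circuit | general | $O(\ell^3)$ | $\Omega(\ell^3)$ |

**Scope** Theorem 4.5 depends on the single tape. With random access, the inequalities of Definition 3.1 can be checked in $O(n^2)$ operations. The hard inputs are very large integers, so the theorem concerns unit cost and gives no bound in terms of bit length. Theorem 5.1 counts only branching steps and does not depend on how the memory is organized.

**Further Research** We do not know whether a single feedforward transformer requires time $\Omega(\ell^3)$. The main open case is that of machines with multiplication over $\mathbb R$. Such machines can compare tests of different weights after rescaling them, so Lemma 4.3 does not extend to them.

## A Proofs of Section 3

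*Proof of Theorem 3.2.* Let $G=\max_i|x_i|$, and put $x_k=0$ for $k>\ell$. We maintain the following invariant. In step $s$, the sequence consists of the $\ell$ input tokens, the *records* $1,\dots,s-1$, and the appended zero token, which we call the *blank*. Record $k$ has $val=0$ and seven fields
$$(1,\;k,\;k^2,\;G,\;kG,\;k^2G,\;x_k).$$
The first two fields are called $rec$ and $idx$. In all other tokens, the seven fields are zero.

The input embedding keeps $val$ and the fields, sets one coordinate to 1 and clears the rest. Intermediate results are kept in further coordinates, which the last layer clears. Each operation below needs a constant number of layers, and ReLU networks compute $\min$, $\max$ and absolute values. In a score, unprimed quantities belong to the attending token and primed ones to the candidate.

For $\ell=0$, the halting rule below stops in the first step, so assume $\ell\ge1$. A token whose scores are all zero receives token 1, whose fields are zero.

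*Positions.* With the score $pos'$, every token learns the length $N$. It computes $e=\mathrm{ReLU}(1+pos-N)$, which is 1 at the blank and 0 elsewhere. The score $rec'+e'$ selects position $\ell+1$. So every token knows $\ell$ and $s=N-\ell$.

*Writing record $s$.* The score $e\cdot idx'$ gives the blank the fields of record $s-1$, or zeros if $s=1$. It gives zeros to all other tokens. The scores
$$e\,|val'|+(1-e)e'\qquad\text{and}\qquad e\,\mathrm{ReLU}(1-|pos'-s|)+(1-e)e'$$
give the blank $G$ and $x_s$. They send all other tokens to the blank, whose $val$ is zero.

The fields of record $s$ are linear in these values and $e$. For example, $s^2G=(s-1)^2G+2(s-1)G+G$. The same linear expressions are zero at all other tokens. The last layer adds them to the fields.

*Lookups.* Suppose a token holds an integer $a\le s-1$. We use the standard quadratic score $2a\cdot idx'-(idx^2)'$; see, for example, Barceló et al. [2024]. It equals $a^2-(a-k)^2$ on record $k$ and 0 on all other tokens. So it selects record $a$ if $a\ge1$, and token 1 if $a\le0$. Entry $f\in[\kappa]$ of row $x$ has address $\kappa(x-1)+f$. Hence tokens can look up rows that have been copied, and row 0 reads as zero.

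*Rounds.* Step $s$ performs round $t^*=\max(0,s-1-\ell)$. With the score $rec\cdot idx'$, records receive the index $s-1$ and all other tokens receive 0. From this value, each token computes a number $t$, which is $t^*$ for records and 0 otherwise. It also computes $w=\min(idx,t)$.

Call a token *active* if $w\ge1$. Inactive tokens have $w=t=0$. Every $w\in[t^*]$ occurs, and the records $1,\dots,t^*$ are the leftmost active tokens.

Now assume that the input is an instance of size $n$ and that $t^*\le n$. For each $j\in[h]$, every token computes $v_j=\varphi_j(w)+\psi_j(t-w)$ by lookups. It also looks up $v_j^2$ and $w^2$, which is possible since $v_j\le2n\le\ell$. Consider the score
$$2w\,v_j'-(v_j^2)'+(1-w^2)\min(1,w').$$
It equals $1-(w-v'_j)^2$ on active candidates and 0 on inactive ones. An active token therefore receives the leftmost active token with $v'_j=w$, or token 1 if there is none. An inactive token receives token 1, because $v'_j\ge1$ on active candidates.

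From the received token, it reads $x=w'$ and $y=t'-w'$, and it looks up $p_{j,x}$ and $q_{j,y}$. For an active token, their inner product is $g^j_{t,w}$. This includes the cases $x=t$ and $x=0$, in which $y=0$ and both sides are zero.

Let $\bar p$ and $\bar q$ be the concatenations of $p_{0,w}$ and $q_{0,t}$ with these vectors. Every token also looks up the fields $G$, $wG$ and $w^2G$ of record $w$. All these values are zero at inactive tokens. The score
$$\langle\bar p,\bar q'\rangle-3(h+1)\big((w^2G)\,G'-2(wG)(wG)'+G\,(w^2G)'\big)$$
is bilinear, and it is zero if either token is inactive. For active tokens it equals
$$\langle\bar p,\bar q'\rangle-3(h+1)G^2(w-w')^2 .$$
This is at most 0 for $w\ne w'$, and it equals $g_{t,w}$ for $w=w'$. So a token receives an active token if and only if it is active and $g_{t,w}>0$. Each token stores the bit $\min(1,w')$ of the received token. One more head computes the maximum $viol$ of these bits.

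*Halting.* The last layer sets $out=\min(e,viol)$ and
$$hlt=trim=\min\big(e,\ \max(viol,\ \mathrm{ReLU}(\kappa t^*-\ell+1))\big).$$
The invariant and the fact that $viol$ is a bit hold on arbitrary inputs. So the recursion always halts by round $\lceil\ell/\kappa\rceil$, that is, within $2\ell+1$ steps. On an instance, it halts in the first round with a violation or in round $n$. All tokens except the blank are returned unchanged, so both recursions produce the same sequences. ∎

## B Proofs of Section 4

*Proof of Lemma 4.1.* Choose all table entries independently and uniformly from $[n]$.

*Property 1.* There are at least $n^2/8$ pairs with $n/2<i\le t\le n$. Fix such a pair and a type $j$. The events $\varphi_j(x)+\psi_j(t-x)=i$ for $x\in[t-1]$ are independent. There are at least $n/3$ of them, and each has probability $(i-1)/n^2\ge1/(3n)$. So one of them occurs with probability at least $1-e^{-1/9}>1/10$.

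The expected number of complete pairs is therefore at least $10^{-h}n^2/8$. This number never exceeds $n^2$, so property 1 holds with probability at least $10^{-h}/16$. It remains to show that property 2 holds with probability $1-o(1)$.

*Property 2.* For a fixed set $Y\subseteq\mathbb Z$, the events $d_j(y)\in Y$ are independent. Their probabilities sum to at most $|Y|/n$, since different $y$ have disjoint ranges. Hence, for every integer $a\geq1$,
$$\Pr\big[|D_j\cap Y|\ge a\big]\le\Big(\frac{e|Y|}{na}\Big)^a, \tag{1}$$
and the same holds for $C_j$.

Let $b=n^{1-4\eta}$. A *selection* $A$ on a set $J$ of types consists of sets $X_j,Y_j\subseteq[n]$ of size at most $b$, for $j\in J$. Put
$$|A|=\sum_{j\in J}(|X_j|+|Y_j|),\qquad \mathrm{cov}(A)=\bigcap_{j\in J}\big(c_j(X_j)+d_j(Y_j)\big).$$
Let $\Lambda=64K$ and $E_k=n^{2-k\eta}$. We prove the following for $k=0,\dots,K$.

$(*_k)$ For $\Lambda^k$ independent types, with probability $1-o(1)$, every selection $A$ on all of them has $|\mathrm{cov}(A)|\le E_k$.

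Property 2 follows from $(*_K)$ by taking $X_j=c_j^{-1}(W)$ and $Y_j=d_j^{-1}(W)$. Statement $(*_0)$ holds because $b^2\le n^2$.

Assume $(*_k)$ for some $k<K$, and take $\Lambda^{k+1}$ types. With probability $1-o(1)$, the bound in $(*_k)$ holds for each of the constantly many subsets of $\Lambda^k$ types. Put
$$\theta=E_k\,n^{-2\eta}/b\ \ge\ n^{3\eta}.$$
For $F\subseteq\mathbb Z$, let $\Gamma_j(F)$ be the bipartite graph on two copies of $[n]$ that joins $x$ and $y$ if $c_j(x)+d_j(y)\in F$. A *core* is a possibly empty induced subgraph in which all degrees are at least $\theta$. Both sides of a non-empty core have at least $\theta$ vertices.

Call the tables *bad* if there are

- a set $J$ of $\Lambda^k$ types,
- a selection $A_J$ on $J$ such that $F=\mathrm{cov}(A_J)$ has at most $E_k$ elements, and
- for each $j\notin J$, a core of $\Gamma_j(F)$ whose larger side has $s_j$ vertices,

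such that $\sigma=\sum_{j\notin J}s_j$ is positive and $|A_J|\le8\sigma/\Lambda$.

*Bad tables are unlikely.* Fix $J$, the numbers $s_j$, and which side of each core is larger. There are polynomially many such choices. The number of possible $A_J$ is at most $(2hn+1)^{8\sigma/\Lambda}\le n^{\eta\sigma/4}$. Fix one, and condition on the tables of the types in $J$. This fixes $F$.

Consider a type $j\notin J$ with $s_j>0$. By symmetry, let its core have sides $X',Y'$ with $|X'|\le|Y'|=s_j$. Sample $\lceil|X'|/\theta\rceil\le2s_j/\theta$ vertices of $X'$ independently. A given $y\in Y'$ has no sampled neighbour with probability at most $1/e$. So some set $Z\subseteq[n]$ of size at most $2s_j/\theta$ satisfies
$$|D_j\cap(F-c_j(Z))|\ge s_j/2 .$$
There are at most $(n+1)^{2s_j/\theta}\le2^{s_j}$ possible sets $Z$. For each of them,
$$|F-c_j(Z)|\le2E_ks_j/\theta=2s_j\,n^{1-2\eta}.$$
Condition on $c_j$ and apply (1) with $a=\lceil s_j/2\rceil$. For large $n$, the core exists with probability at most
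$$2^{s_j}\big(4e\,n^{-2\eta}\big)^{s_j/2}\le n^{-\eta s_j/2}.$$

The types outside $J$ are independent. So all cores exist for some $A_J$ with probability at most $n^{\eta\sigma/4-\eta\sigma/2}$. Since $\sigma\ge\theta\ge n^{3\eta}$, the sum over the polynomially many initial choices is $o(1)$.

*Halving a selection.* Suppose that the tables are not bad and that the bound in $(*_k)$ holds for all subsets. Let $A$ be a selection on all $\Lambda^{k+1}$ types with $|A|>0$. Let $J$ consist of the $\Lambda^k$ types with the smallest $|X_j|+|Y_j|$. The restriction $A_J$ has $|A_J|\le|A|/\Lambda$, and $F=\mathrm{cov}(A_J)$ has at most $E_k$ elements.

For each $j\notin J$, start with the subgraph of $\Gamma_j(F)$ induced on $X_j,Y_j$ and repeatedly delete vertices of degree less than $\theta$. This removes at most $2b\theta$ edges and leaves a core. Together, the cores have fewer than $|A|/4$ vertices. Otherwise $\sigma\ge|A|/8$, and the tables would be bad.

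So $A_J$ and the cores form a selection $A'$ with $|A'|\le|A|/2$. Every element of $\mathrm{cov}(A)\setminus\mathrm{cov}(A')$ lies in $F$ and equals $c_j(x)+d_j(y)$ for a removed edge. Therefore
$$|\mathrm{cov}(A)|\le|\mathrm{cov}(A')|+2hb\theta .$$
After $O(\log n)$ repetitions, the selection and its cover are empty. Hence
$$|\mathrm{cov}(A)|=O(E_k\,n^{-2\eta}\log n),$$
which is at most $E_{k+1}$ for large $n$. This proves $(*_{k+1})$. ∎

*Proof of Lemma 4.2.* Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

No non-zero affine form vanishes on $\Omega$. Indeed, if the form contains $\langle a,p_{j,x}\rangle$, then the coefficient of $r_{j,x}$ is $\langle a,U_je_2\rangle$. This is zero for all $U_j$ only if $a=0$. The same argument applies to $q_{j,y}$, and then the constant term is zero as well.

Define the *$j$-degree* of a monomial as its number of factors from the vectors $p_{j,x}$ minus its number of factors from the vectors $q_{j,y}$. Replacing $U_j$ by $\xi U_j$ multiplies a monomial of $j$-degree $a$ by $\xi^a$. So the parts of $f$ of each $j$-degree vanish on $\Omega$ separately. We go through the possible 0-degrees and write $U=U_0$.

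*Degree $\pm1$.* The part of degree 1 is $\sum_i\langle p_{0,i},L_i\rangle$, where $L_i$ is a vector of affine forms without variables of type 0. The coefficient of $r_{0,i}$ is $\langle Ue_2,L_i\rangle$. Since $L_i$ does not depend on $U$, it vanishes on $\Omega$, so $L_i=0$. Degree $-1$ is analogous.

*Degree $\pm2$.* The vectors $p_{0,i}$ have distinct weights and $f$ is homogeneous. So the part of degree 2 is a sum of bilinear forms $\alpha(p_{0,i},p_{0,i'})$ with $i\ne i'$ and at most one quadratic form $\alpha(p_{0,i})$, and no vector occurs in two summands. The coefficient of $r_{0,i}$ gives $\alpha(Ue_2,Ue_1)=0$ in the first case. The coefficient of $r_{0,i}^2$ gives $\alpha(Ue_2)=0$ in the second. As $U$ is arbitrary, $\alpha=0$. Degree $-2$ is analogous, using $\rho_0\ne0$.

*Degree 0.* At most one pair $(t,i)\in[n]^2$ has the weight of $f$. So $f=\alpha(p_{0,i},q_{0,t})+f'$ with $\alpha$ bilinear and $f'$ free of type 0. The coefficient of $r_{0,i}r'_{0,t}$ gives
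$$\alpha(Ue_2,U^{-\mathsf T}e_3)=0 .$$
Every pair of non-zero orthogonal vectors has the form $(Ue_2,U^{-\mathsf T}e_3)$. A bilinear form that vanishes on all such pairs is $\lambda\langle\cdot,\cdot\rangle$. Here $\lambda\ne0$, because $f$ contains a variable of type 0.

Finally, suppose that $f'$ does not use a type $j\in[h]$. Then its part of $j$-degree 0 contains no variable of type 0 or $j$, so its value on $\Omega$ is independent of $\rho_j$. But the part of $f$ of $j$-degree 0 vanishes on $\Omega$, so this value is $-\lambda\rho_0=\lambda(\rho_1+\dots+\rho_h)$. This is a contradiction. ∎

*Proof of Lemma 4.3.* Let $\mathcal F=\{\hat P\mid P\in\mathcal P\}$. On $\Omega$, each $f\in\mathcal F$ is a rational function of parameters that range over an open set. So there is a point $\omega\in\Omega$ with rational parameters at which every $f\in\mathcal F$ that does not vanish on $\Omega$ is non-zero.

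For a rational $0<\delta<1/6$, define points as follows.

- The point $\omega^0$ is obtained from $\omega$ by multiplying every $p_{0,i'}$ by $1+3\delta$.
- The point $\omega^{t,i}$ is obtained from $\omega$ by multiplying $p_{0,i}$ by $1+\delta$, every other $p_{0,i'}$ by $1+3\delta$, and $q_{0,t}$ by $1-2\delta$.

At these points, $\langle p_{0,i'},q_{0,t'}\rangle=\mu\rho_0$. The factor $\mu$ is $(1+\delta)(1-2\delta)<1$ at $\omega^{t',i'}$. At all the other points it is one of
$$1+3\delta,\qquad 1+\delta,\qquad(1+3\delta)(1-2\delta),$$
and these are greater than 1. Recall that $\rho_0<0<\rho_j$ for $j\in[h]$. So $g_{t,i}(\omega^0)\le3\delta\rho_0<0$ for all pairs, and $g_{t,i}(\omega^{t,i})=(\mu-1)\rho_0>0$ for complete pairs.

By Lemma 4.2, each $f\in\mathcal F$ falls under one of three cases.

1. It does not vanish on $\Omega$. We choose $\delta$ so small that all such $f$ have the sign of $f(\omega)$ at all our points.
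2. It vanishes on $\Omega$ and equals $\lambda\langle p_{0,i'},q_{0,t'}\rangle+f'$ as in Lemma 4.2. Its value at our points is $\lambda(\mu-1)\rho_0\ne0$. The signs at $\omega^0$ and $\omega^{t,i}$ differ only if $(t,i)=(t',i')$.
3. It vanishes on $\Omega$ and has no variable of type 0.

Now move the vectors of types $1,\dots,h$ by a small rational amount, in the same way at all our points. We can do this so that the polynomials of case 3 become non-zero, while all the strict inequalities above are preserved. A polynomial of case 3 has the same value at all points.

So every $f\in\mathcal F$ is now non-zero at all our points. If its signs at $\omega^0$ and $\omega^{t,i}$ differ, then it has weight $Bt+i$ and uses every type in $[h]$.

Let $z$ be a positive multiple of all denominators. Obtain $X^0$ and $X^{t,i}$ from our points by multiplying each coordinate of weight $w$ by $z^w$. These are integer instances. The signs of the homogeneous polynomials $g_{t,i}$ do not change. For sufficiently large $z$, every $P\in\mathcal P$ has, on each instance, the sign of $\hat P$ at the corresponding point. ∎

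*Proof of Lemma 4.4.* *Leading parts.* Let $V$ be a real vector space of affine forms that contains 1, and let $V_w$ be its subspace of forms with no term of weight above $w$. Choose representatives of a basis of each $V_w/V_{w-1}$. This gives a basis $L_1=1,L_2,\dots$ of $V$ whose leading parts are linearly independent. The forms $\hat L_2,\hat L_3,\dots$ are linear, so the products $\hat L_a\hat L_{a'}$ with $a\le a'$ are linearly independent too.

Let $P\ne0$ be a polynomial of degree at most 2 in elements of $V$. Write it as a linear combination of the products $L_aL_{a'}$. The leading parts of the summands of maximal weight cannot cancel. So $\hat P$ is a linear combination of products $\hat L_a\hat L_{a'}$. Every variable in $\hat P$ therefore has the weight of some $\hat L_a$. These weights form a set $W(V)$ of size at most $\dim V$.

*Blocks.* Let $\beta=\lfloor b/(5m)\rfloor$ and cut the tape into blocks of $\beta$ cells. Each move of the head crosses a block boundary for exactly one of the $\beta$ possible offsets. Choose an offset with at most $\tau/\beta$ crossings. A *visit* is a maximal period during which the head stays in one block, so there are at most $\tau/\beta+1$ visits.

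For a block $I$, let $I^+$ consist of $I$ and the next $m-1$ cells. A step with the head in $I$ accesses only $I^+$. A step with the head outside $I$ can change only the first $m-1$ and the last $m-1$ cells of $I^+$. We call these cells the *margin*.

*Batches.* Divide the visits to each block into batches of $\beta$ consecutive visits, where the last batch may be shorter. For a batch, let $V$ be spanned by

- the constant 1,
- the contents of $I^+$ at the start of its first visit, and
- the contents of the margin at the start of each of its visits.

All updates are affine, so the contents of $I^+$ lie in $V$ throughout these visits. Every test of the batch is thus a polynomial of degree at most 2 in elements of $V$. Moreover,
$$\dim V\le1+(\beta+m-1)+2(m-1)\beta\le5m\beta\le b .$$

We bound the sum of $\dim V$ over all batches. The constant and the margins contribute at most $2m-1$ per visit. At the start of the first batch of a block, the cells outside the margin still hold their initial contents. Over all blocks, these contribute at most $\ell$. At the start of a later batch, $I^+$ contributes at most $\beta+m-1\le m\beta$, which we charge to the $\beta$ visits of the preceding batch. The sum is therefore at most
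$$\Sigma=\ell+3m(\tau/\beta+1).$$

*Groups.* Pack the batches greedily into groups whose dimensions sum to at most $b$. Two consecutive groups have a sum greater than $b$, so there are at most $1+2\Sigma/b$ groups. Since $\beta\ge b/(10m)$, this is $O(1+\ell/b+\tau/b^2)$. For each group, let $W$ be the union of its sets $W(V)$. ∎

*Proof of Theorem 4.5.* Choose an integer $K\ge\max(5,8/\varepsilon)$. Take $\eta$, $h$ and the tables from Lemma 4.1, and let $b=n^{1-4\eta}$ and $\ell=\kappa n$. We let $M$ test at the end whether its output is at least 1. This costs one step and makes the output bit a function of the branching outcomes.

Let $\tau=\lfloor cn^{3-8\eta}\rfloor$ for a constant $c>0$ chosen below. Let $\mathcal P$ be the finite set of non-zero tests that occur within $\tau$ steps on any sequence of branching outcomes. Apply Lemma 4.3, and suppose that $M$ halts on $X^0$ within $\tau$ steps.

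For every complete pair, the outputs on $X^0$ and $X^{t,i}$ differ by Theorem 3.2. So some test $P$ on the path of $X^0$ has different signs on these two instances. By Lemma 4.3, $\hat P$ has weight $Bt+i$ and uses every type $j\in[h]$. If $W$ is the set that Lemma 4.4 assigns to the group of $P$, this means
$$Bt+i\in\bigcap_{j=1}^h\big((C_j\cap W)+(D_j\cap W)\big).$$
By Lemma 4.1, each group accounts for at most $n$ complete pairs. Hence
$$\frac{10^{-h}}{16}\,n^2\le n\cdot O(1+\ell/b+\tau/b^2)=O(n^{1+4\eta}+cn^2),$$
where the constants depend only on $m$ and $h$. Since $4\eta<1$, this is false for a sufficiently small $c$ and all large $n$. So $M$ takes $\Omega(n^{3-8\eta})$ steps on $X^0$, and $8\eta\le\varepsilon$. ∎

## C Proofs of Section 5

*Proof of Theorem 5.1.* *The transformer.* Read the input as $n$ rows $(a_x,b_x,c_x,a'_x,b'_x,c'_x)$. Call it violated if
$$a_ib_jc_k>a'_ib'_jc'_k\qquad\text{for some } i,j\le k\le n .$$
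Circuits compute $\mathrm{ReLU}(x)=x\cdot\mathrm{sign}(1+\mathrm{sign}\,x)$. So we can reuse the records, lookups, rounds and halting rule of Appendix A, with $\kappa=6$.

A token with $w=i$ looks up rows $i$ and $t$ and computes $a_ic_t$ and $a'_ic'_t$. Its final score for a candidate with $w=j$ is $(a_ic_t)b_j-(a'_ic'_t)b'_j$. This is zero if either token is inactive. As before, some token receives an active token exactly if the current round contains a violation.

*The order on monomials.* For every $n\ge1$ and every $\pi\in[n]^3\cup\{*\}$, take a separate *family* $(n,\pi)$ of $6n$ variables $a_x,b_x,c_x,a'_x,b'_x,c'_x$. List the families by increasing $n$.

Give each family its own lattice with basis $e_{a,x},e_{b,x},e_{c,x},f_1,f_2$, listed in an order that depends only on $n$. The variables $a_x,b_x,c_x$ have the values $e_{a,x},e_{b,x},e_{c,x}$. The variables $a'_x,b'_x,c'_x$ have the values
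$$e_{a,x}+f_1,\qquad e_{b,x}+f_2,\qquad e_{c,x}-f_1-f_2 .$$
The value of a monomial is the sum of the values of its factors, taken in the direct sum of the lattices.

Order the monomials by the following rules, applied in turn.

1. The monomial of smaller degree is larger.
2. The monomial of lexicographically larger value is larger.
3. The monomial with the lexicographically larger exponent vector is larger. Here the variables are listed by family, and within a family in an order that depends only on $n$ and puts the primed variables first.

This total order is compatible with multiplication. Within a family, $a_ib_jc_k$ and $a'_ib'_jc'_k$ are the only two monomials with their value. They are therefore adjacent, and the primed one is larger. In every family $(n,(i,j,k))$, exchange these two monomials. They have no common factor, so the new order is still compatible with multiplication whenever both products have degree at most 3.

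*The ring.* Let $R$ be the polynomial ring over $\mathbb Z$ in all these variables, modulo the monomials of degree 4. Call a non-zero element positive if its largest monomial has a positive coefficient. Sums of positive elements are positive.

Consider a product of two positive elements. If the product of their largest monomials has degree at most 3, then it is the largest monomial of the result and has a positive coefficient. Otherwise the result is zero, by rule 1. So $R$ is a totally ordered ring, and its order extends that of $\mathbb Z$.

*The lower bound.* The constants of a machine involve finitely many families. Let $n$ be so large that all of them precede the families $(n,\pi)$. Let $X^\pi$ be the input consisting of the variables of family $(n,\pi)$. Then $X^*$ is not violated, while $X^{(i,j,k)}$ is violated whenever $i,j\le k$. As in Appendix B, we add a final test of the output bit.

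Follow the path of $X^*$. On $X^\pi$, the same sequence of operations produces the same ring elements, with the variables of $(n,*)$ renamed to those of $(n,\pi)$. For $\pi=(i,j,k)$, this renaming preserves the order of all monomials involved, except for the one exchanged pair. So a tested element changes its sign only if its largest monomial on $X^*$ is $a'_ib'_jc'_k$.

Each branching step therefore distinguishes $X^*$ from at most one $X^\pi$. The path must contain at least $\sum_{k=1}^nk^2\ge n^3/3$ branching steps. ∎
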